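# CONSISTENCY AND OPTIMAL TEST LENGTH FOR NONPARAMETRIC CLASSIFICATION WITH A RANDOMLY MISSPECIFIED Q-MATRIX

Claude

*Autonomous unpublished manuscript*

The consistency theory of nonparametric cognitive diagnosis presupposes a correct Q-matrix. This article allows every entry to be wrong: independently, each zero is recorded as a one with probability $a$, and each one as a zero with probability $b$. Responses may follow any monotone diagnostic classification model, provided that each attribute has its share of single-attribute items, at unknown positions, whose two success probabilities lie well on either side of $1/2$. For a fixed number $K$ of attributes, an explicit classifier is shown to be consistent whenever $a+b<1$, with neither rate known and even for a single examinee. The general nonparametric classification (GNPC) method, in contrast, can fail at every $b>0$. The main theorem determines what the errors cost. Consider known rates $a,b<1/2$ and balanced tests with at most $r$ attributes per item, where $r$ is fixed and $K\ge 2r$. The worst-case test length needed to classify an examinee with error probability $\gamma\le 1/4$ has exact order $K(1+\lambda)^D\log(K/\gamma)$, where $\lambda=Ka(1-a)/(1-a-b)^2$. The exponent $D\in\{1,\dots,r\}$ jumps at explicit thresholds in the weight of multi-attribute items relative to single-attribute items. In the hardest case, $D=r$, this order is also attained when the rates are unknown but bounded away from $1/2$.

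Key words: cognitive diagnosis, Q-matrix misspecification, DINA model, DINO model, general DCM, nonparametric classification, minimax test length, population recovery.

## 1. Introduction

Cognitive diagnosis infers from test responses which of $K$ attributes an examinee has mastered. Diagnostic classification models (DCMs) link items to attributes through a Q-matrix, usually written by content experts. Fitting a general DCM requires many examinees. The nonparametric classification (NPC) method (Chiu & Douglas, 2013) and the general NPC (GNPC) method (Chiu, Sun, & Bian, 2018) were developed for settings, such as one classroom, where few are available.

Wang and Douglas (2015) established consistency of the NPC method. Chiu and Köhn (2019) treated the GNPC method given a consistent initial classification, and Ma, de la Torre, and Xu (2023) treated a wider family of methods given calibration data. Cui, Liu, and Xu (2025) removed these two requirements for growing samples in which all $2^K$ proficiency classes are well represented. All four theories take the Q-matrix to be correct.

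This assumption is hardest to check where nonparametric methods are most needed. A Q-matrix can be learned from responses (Liu, Xu, & Ying, 2013; Gu & Xu, 2023), but the guarantees require the number of examinees to grow. With a fixed class, each item receives a bounded number of responses, however long the test. The effect of misspecification on classification has mostly been studied by simulation (Rupp & Templin, 2008; Kunina-Habenicht, Rupp, & Wilhelm, 2012). Chiu and Köhn (2019) close their article with such an observation: in small samples, the GNPC method outperformed likelihood estimation even when one fifth of the Q-matrix was wrong. This raises two questions. How wrong can the Q-matrix be before a small class can no longer be diagnosed? And how many additional items do the errors cost?

In this article, both questions are answered for independent errors and tests that contain sufficiently many informative single-attribute items. Theorem 1 shows that consistent classification is possible whenever the two error rates sum to less than one, without knowing the rates, the item parameters, or which entries are wrong. Theorem 2 gives matching upper and lower bounds on the test length for balanced tests with boundedly many attributes per item and known rates below one half. For example, suppose that items require at most three attributes and that each entry is wrong with a fixed positive probability below one half. The $K\log K$ items that suffice with a correct Q-matrix then become $K^2\log K$, $K^3\log K$, or $K^4\log K$, depending on the composition of the test. Theorem 3 shows that, in the hardest case, ignorance of rates bounded away from one half costs only a constant factor.

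Several tools come from other fields. The linear correction of a randomly flipped bit is due to Warner (1965). The alternating weights of Theorem 1 are those of the unbiased estimator for population recovery (Dvir, Rao, Wigderson, & Yehudayoff, 2012), and estimating a noise level by a smallest root follows Lindsay (1989). Polyanskiy, Suresh, and Wu (2017) and De, O'Donnell, and Servedio (2020) used linear programming duality to obtain sharp bounds for population recovery; for $a=b$, the quantity $\lambda$ appears in the former article. Their problem is to estimate an unrestricted distribution on binary strings from noisy copies. Low-degree polynomials enter here as in approximate inclusion–exclusion (Linial & Nisan, 1990).

Section 2 reviews the necessary concepts, Section 3 presents the theory, and Section 4 discusses its implications and limits.

## 2. Review of Technical Concepts

### 2.1. Diagnostic Classification Models

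Examinee $i=1,\dots,N$ has a fixed, unknown attribute profile $\boldsymbol\alpha_i\in\{0,1\}^K$. Item $j=1,\dots,J$ requires the attributes marked in the nonzero row $\mathbf q_j\in\{0,1\}^K$ of the true Q-matrix $\mathbf Q$; their number is $|\mathbf q_j|$. The response $Y_{ij}\in\{0,1\}$ is correct with probability $S_j(\boldsymbol\alpha_i)$. A DCM is *monotone* if each $S_j$ depends only on the required attributes and is nondecreasing in each of them. Different items may have different functional forms. Write
$$U_{ij}=2Y_{ij}-1,\qquad u_{ij}=E(U_{ij})=2S_j(\boldsymbol\alpha_i)-1 .$$

The conjunctive ideal response $\eta^{(c)}_j(\boldsymbol\alpha)$ indicates mastery of all required attributes. The disjunctive ideal response $\eta^{(d)}_j(\boldsymbol\alpha)$ indicates mastery of at least one. Apart from slipping and guessing, a DINA item returns the former (Junker & Sijtsma, 2001), and a DINO item the latter (Templin & Henson, 2006).

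Let $\mathcal I_k$ be the set of items that require attribute $k$ alone, and $\mathcal M_k$ the set of items that require it together with others. A Q-matrix is complete for the DINA model only if every $\mathcal I_k$ is nonempty (Chiu, Douglas, & Li, 2009). Hence, a theory that covers all monotone DCMs needs single-attribute items.

### 2.2. The NPC and GNPC Methods

Both methods assign examinee $i$ to a profile $\boldsymbol\alpha$ that minimizes
$$d_i(\boldsymbol\alpha)=\sum_j\bigl(Y_{ij}-\hat\eta_j(\boldsymbol\alpha)\bigr)^2,$$
where $\hat\eta_j(\boldsymbol\alpha)$ is a convex combination of $\eta_j^{(c)}(\boldsymbol\alpha)$ and $\eta_j^{(d)}(\boldsymbol\alpha)$. The NPC method uses one of the two ideal responses, and the GNPC method estimates the weights from the data. The ideal responses are computed from the Q-matrix supplied. Rows supplied as zero are discarded.

### 2.3. Random Misspecification

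The analyst does not observe $\mathbf Q$, but a *recorded* matrix $\tilde{\mathbf Q}$ with
$$P(\tilde q_{jk}=1)=a\ \text{ if } q_{jk}=0,\qquad P(\tilde q_{jk}=0)=b\ \text{ if } q_{jk}=1. \tag{1}$$
Call $a$ the addition rate and $b$ the omission rate, and put $\tau=1-a-b$. A recorded row may be zero; the methods below retain such rows. A *classifier* is a function of the responses and of $\tilde{\mathbf Q}$. In particular, it is not told the sets $\mathcal I_k$.

## 3. Consistency Theory and Optimal Test Length Under Misspecification

Let $\delta\in(0,1)$ and $B\ge1$. The theory rests on three assumptions.

**A1** The responses of each examinee are locally independent and follow a monotone DCM with Q-matrix $\mathbf Q$.

**A2** For every $k$, $|\mathcal I_k|\ge J/(BK)$. Each item in $\mathcal I_k$ has success probability at least $(1+\delta)/2$ for masters of attribute $k$ and at most $(1-\delta)/2$ for nonmasters.

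**A3** The entries of $\tilde{\mathbf Q}$ satisfy Eq. 1 and are independent of each other and of the responses.

A2 imposes the margin condition of Wang and Douglas (2015) on single-attribute items only. Nothing is assumed about the size of the class or about which profiles occur in it.

### 3.1. Consistency

**Proposition 1.** *For every $a$ and every $b\in(0,1)$, there are DINA tests with $K=2$ that satisfy A1–A3, for suitable $B$ and $\delta$, on which the NPC and GNPC methods misclassify an examinee with profile $(1,0)$ with probability tending to one as $J\to\infty$. This holds for every class and every choice of weights.*

*Proof.* Put $g=b(1-b)/8$, and let all slipping and guessing parameters equal $g$. Let the true rows $(1,0)$, $(0,1)$, and $(1,1)$ have limiting proportions $g$, $g$, and $1-2g$.

Consider $d_i(1,0)-d_i(0,0)$. A row recorded as $(1,0)$ contributes $1-2Y_{ij}$, a row recorded as $(0,1)$ contributes zero, and a row recorded as $(1,1)$ contributes at least $-Y_{ij}$. Hence,
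$$d_i(1,0)-d_i(0,0)\ge \#\{j:\tilde{\mathbf q}_j=(1,0)\}-2\sum_jY_{ij}.$$
By the law of large numbers, the right side divided by $J$ converges in probability to a limit of at least $8g(1-2g)-4g>0$. □

The failure arises because multi-attribute items are recorded as single-attribute items. They cannot be recognized one by one, but their total contribution can be canceled. With $0^0=1$, define
$$H(z)=\frac1J\sum_{j=1}^J(-z)^{|\tilde{\mathbf q}_j|},\qquad T_{ik}(z)=\frac1J\sum_{j:\,\tilde q_{jk}=1}(-z)^{|\tilde{\mathbf q}_j|-1}U_{ij}.$$
Let $\hat z$ be the smallest nonnegative root of $H$, or zero if there is none. Set
$$\hat\alpha_{ik}=1\quad\text{if and only if}\quad T_{ik}(\hat z)>0. \tag{2}$$
This classifier has no tuning parameter and needs no initial classification.

**Theorem 1.** *Suppose A1–A3 hold and $a+b<1$. There are constants $c,C>0$, depending only on $K,B,\delta,a,b$, such that the classifier in Eq. 2 satisfies*
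$$P(\hat{\boldsymbol\alpha}_i\ne\boldsymbol\alpha_i\text{ for some }i)\le CNe^{-cJ}$$
*for all $N\ge1$. The same bound holds if each entry has its own addition rate $a_{jk}\le a$.*

*Proof.* Put $z_0=b/(1-b)$ and $c_0=(\tau/2)^K/(BK)$. Then
$$\varphi_{jl}(z)=E\bigl((-z)^{\tilde q_{jl}}\bigr)=\begin{cases}(1-b)(z_0-z)&\text{if }q_{jl}=1,\\ 1-a_{jl}(1+z)&\text{if }q_{jl}=0.\end{cases}$$
For $0\le z\le z_0+\tau/2$, the second expression lies in $[\tau/2,1]$.

By independence, $EH(z)=J^{-1}\sum_j\prod_l\varphi_{jl}(z)$. For $0\le z\le z_0$, every term is nonnegative, and the single-attribute items give
$$EH(z)\ge c_0(z_0-z). \tag{3}$$
Let $0<\zeta\le c_0/2$. At $z=z_0+\zeta$, the product for a single-attribute item is at most $-(\tau/2)^K\zeta$. For any other item, its absolute value is at most $\zeta^2$. Thus,
$$EH(z_0+\zeta)\le-c_0\zeta+\zeta^2\le-c_0\zeta/2. \tag{4}$$

Next,
$$ET_{ik}(z_0)=\frac1J\sum_jE(\tilde q_{jk})\,u_{ij}\prod_{l\ne k}\varphi_{jl}(z_0).$$
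The product vanishes if item $j$ requires any attribute other than $k$. Because $\mathbf Q$ has no zero row, only $\mathcal I_k$ contributes. By A2, $(2\alpha_{ik}-1)ET_{ik}(z_0)\ge c_0\delta$. The polynomial $ET_{ik}$ has degree less than $K$ and coefficients in $[-1,1]$. Hence, $\zeta$ can be fixed, depending only on $K,B,\delta,a,b$, so that
$$(2\alpha_{ik}-1)ET_{ik}(z)\ge c_0\delta/2\quad\text{whenever } |z-z_0|\le\zeta. \tag{5}$$

Every coefficient of $H$ and of $T_{ik}$ is an average of $J$ independent variables in $[-1,1]$. Fix $i$. By Hoeffding's inequality, outside an event of probability $Ce^{-cJ}$,
$$|H-EH|<c_0\zeta/2\quad\text{and}\quad \max_k|T_{ik}-ET_{ik}|<c_0\delta/2$$
uniformly on $[0,z_0+1]$. Eq. 3 then excludes roots of $H$ in $[0,z_0-\zeta]$, and Eq. 4 gives $H(z_0+\zeta)<0\le H(0)$. Therefore, $|\hat z-z_0|\le\zeta$, and Eq. 5 implies $\hat{\boldsymbol\alpha}_i=\boldsymbol\alpha_i$. A union bound over $i$ completes the proof. □

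Theorem 1 covers, in particular, every common error rate $a=b<1/2$.

*Comment:* Changing one recorded row changes each coefficient by at most $2/J$. The proof therefore also tolerates arbitrary errors in a sufficiently small fixed proportion of the rows. The next result marks two limits of the theorem.

**Proposition 2.** *Let $N=1$, and suppose A1 and A2 hold with $B$ sufficiently large. In each of the following cases, the worst-case error probability of every classifier is at least $1/2-o(1)$ as $J\to\infty$:*

*(a) A3 holds with $a+b=1$, and $K\ge2$.*

*(b) $K=3$, $a=0$, and the entries are recorded independently, each with an unknown omission rate equal to either zero or a given $b\in(0,1)$.*

*Proof.* (a) The law of $\tilde{\mathbf Q}$ does not depend on $\mathbf Q$. Exchanging two attributes in both the test and the profile leaves the law of the data unchanged. It changes the profile if exactly one of the two is mastered.

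(b) Let the profile be $(\alpha_1,1,0)$, and let all slipping and guessing parameters equal $(1-\delta)/2$. Draw the items independently, with probabilities proportional to the following weights. The three single-attribute items have weights $b,1,1$. If $\alpha_1=1$, add a DINA item on attributes 1 and 2 with weight $1-b$, and a DINA item on attributes 1 and 3 with weight one. In the latter, attribute 3 is omitted with probability $b$; no other errors occur. If $\alpha_1=0$, use DINO items and exchange the roles of attributes 2 and 3.

In both cases, the pairs of recorded row and true ideal response $(100;1)$, $(100;0)$, $(110;1)$, and $(101;0)$ have weights $b$, $b$, $1-b$, and $1-b$. Thus, the data have the same law. A2 holds with probability tending to one. □

### 3.2. The Optimal Test Length

The number of attributes and the error rates are now allowed to vary. Fix an integer $r\ge2$ and a number $\kappa>0$. Two further assumptions describe the composition of the test.

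**A4** Each item requires at most $r$ attributes, and each attribute is required by at most $BJ/K$ items.

**A5** For all $i$ and $k$, $\ \sum_{j\in\mathcal M_k}|u_{ij}|\le\kappa\sum_{j\in\mathcal I_k}|u_{ij}|$.

A2 and A4 together say that the test is *balanced*. If all $|u_{ij}|$ are equal, A5 says that $|\mathcal M_k|\le\kappa|\mathcal I_k|$.

Throughout this subsection, $K\ge2r$, $a,b\in[0,1/2)$, and $0<\gamma\le1/4$. The positive constants $c$ and $C$ depend only on $r,\kappa,B,\delta$ and may change from line to line. Put
$$\lambda=\frac{Ka(1-a)}{\tau^2},\qquad \ell=\log\frac K\gamma .$$
When the rates are small, $\lambda$ is of the order of the number of attributes wrongly added to a row.

Call a length $J$ *sufficient* if some classifier has $\max_iP(\hat{\boldsymbol\alpha}_i\ne\boldsymbol\alpha_i)\le\gamma$ for all tests of that length and all classes of size $N$ that satisfy A1–A5. The classifier may use $a$, $b$, $\gamma$, and the constants in the assumptions. Let $J^*$ be the smallest integer $J_0\ge K$ such that every $J\ge J_0$ is sufficient.

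For $d=1,\dots,r$, define
$$\kappa_d=\sup\bigl\{\pi(0):\ \pi\text{ a polynomial of degree less than }d,\ \ |\pi(t)|\le1\text{ for }t=1,\dots,r-1\bigr\},$$
and put $\kappa_0=0$. Then $\kappa_r=\infty$, and the other thresholds are finite. The exponent is
$$D=\min\{d\ge1:\kappa<\kappa_d\}. \tag{6}$$
Constant and linear polynomials give $\kappa_1=1$ and, for $r\ge3$, $\kappa_2=r/(r-2)$. The $(r-1)$th difference of a polynomial of degree less than $r-1$ vanishes, which gives $\kappa_{r-1}=2^{r-1}-1$. The first cases are as follows.

| | $D=1$ | $D=2$ | $D=3$ | $D=4$ |
|---|---|---|---|---|
| $r=2$ | $\kappa<1$ | $\kappa\ge1$ | | |
| $r=3$ | $\kappa<1$ | $1\le\kappa<3$ | $\kappa\ge3$ | |
| $r=4$ | $\kappa<1$ | $1\le\kappa<2$ | $2\le\kappa<7$ | $\kappa\ge7$ |

Four lemmas prepare Theorem 2. Let $e_m$ denote the $m$th elementary symmetric polynomial, with $e_0=1$.

**Lemma 1.** *Let $\mathbf W$ have independent entries, with $\|E\mathbf W\|_1\le A$ and $\sum_l\operatorname{Var}(W_l)\le V$. Then*
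$$E\,e_m(\mathbf W)=e_m(E\mathbf W),\qquad E\bigl(e_m(\mathbf W)^2\bigr)\le(A^2+V)^m .$$
*For $m\ge1$, the function $e_m$ is $A^{m-1}$-Lipschitz in $\|\cdot\|_1$ on $\{\mathbf x:\|\mathbf x\|_1\le A\}$.*

*Proof.* Expand
$$e_m(\mathbf W)=\sum_{|\mathcal S|\le m}e_{m-|\mathcal S|}\bigl((EW_l)_{l\notin\mathcal S}\bigr)\prod_{l\in\mathcal S}(W_l-EW_l).$$
The products are orthogonal, and $|e_t(\mathbf x)|\le\|\mathbf x\|_1^t$. This gives the mean and bounds the second moment by $\sum_{t\le m}A^{2(m-t)}V^t$. Each partial derivative of $e_m$ is $e_{m-1}$ of the remaining variables, which proves the last claim. □

Let $\ell_1=C_1\ell$, where $C_1\ge2$ is a sufficiently large constant. For $s>0$, let $\mathrm{TM}_s(X_j)$ be the average of $X_1,\dots,X_J$ after each has been clipped to $[-\Delta,\Delta]$, where $\Delta=Js/(8\ell_1)$.

**Lemma 2.** *Let $X_1,\dots,X_J$ be independent, with $J^{-1}\sum_jE(X_j^2)\le V$. If $J\ge16V\ell_1/s^2$, then*
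$$P\Bigl(\Bigl|\mathrm{TM}_s(X_j)-\frac1J\sum_jEX_j\Bigr|>s\Bigr)\le2e^{-\ell_1}.$$

*Proof.* Clipping changes $x$ by at most $x^2/(4\Delta)$. Thus, it changes the average mean by at most $V/(4\Delta)\le s/8$. By Bernstein's inequality, the clipped average deviates from its own mean by more than $s/2$ with probability at most $2\exp\{-Js^2/(8V+8\Delta s/3)\}\le2e^{-\ell_1}$. □

Because $\kappa<\kappa_D$, there are a number $\rho<1$ and a polynomial $\pi(t)=\sum_{m<D}\pi_m\binom tm$ such that $\pi(0)=1$ and $|\pi(t)|\le\rho/\kappa$ for $t=1,\dots,r-1$. Define
$$\psi_k(\mathbf x)=x_k\sum_{m<D}\pi_m\,e_m\bigl((x_l)_{l\ne k}\bigr),\qquad \xi_{jl}=\frac{\tilde q_{jl}-a}{\tau},\qquad s=\frac{(1-\rho)\delta}{3BK}.$$
The classifier is
$$\hat\alpha_{ik}=1\quad\text{if and only if}\quad\mathrm{TM}_s\bigl(\psi_k(\boldsymbol\xi_j)U_{ij}\bigr)>0. \tag{7}$$
The weight $\psi_k(\boldsymbol\xi_j)$ depends only on $\tilde q_{jk}$ and $|\tilde{\mathbf q}_j|$, so the whole class is classified in $O(NJK)$ operations.

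**Lemma 3.** *Under A1–A5, the variables $X_j=\psi_k(\boldsymbol\xi_j)U_{ij}$ satisfy*
$$(2\alpha_{ik}-1)\frac1J\sum_jEX_j\ge3s,\qquad\frac1J\sum_jE(X_j^2)\le\frac{C(1+\lambda)^D}{K}.$$

*Proof.* Since $E\boldsymbol\xi_j=\mathbf q_j$, Lemma 1 gives $E\psi_k(\boldsymbol\xi_j)=q_{jk}\,\pi(|\mathbf q_j|-1)$. By A2 and A5,
$$(2\alpha_{ik}-1)\sum_jEX_j\ge\sum_{j\in\mathcal I_k}|u_{ij}|-\frac\rho\kappa\sum_{j\in\mathcal M_k}|u_{ij}|\ge(1-\rho)\delta|\mathcal I_k|\ge3sJ .$$

The variance of $\xi_{jl}$ is $\lambda/K$ if $q_{jl}=0$, and $b(1-b)/\tau^2$ if $q_{jl}=1$. The latter is at most $4$ if $a<1/4$, and at most $2\lambda/K$ if $a\ge1/4$. Therefore,
$$\sum_l\operatorname{Var}(\xi_{jl})\le4r+2\lambda,\qquad E(\xi_{jk}^2)\le5q_{jk}+2\lambda/K.$$
The two factors of $\psi_k(\boldsymbol\xi_j)$ are independent. By Lemma 1,
$$E(X_j^2)\le C(q_{jk}+\lambda/K)(1+\lambda)^{D-1}.$$
Averaging over $j$ and using A4 proves the claim. □

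Lemma 3 supplies the upper bound. The lower bound uses tests on which a master of an attribute answering DINA items resembles a nonmaster answering DINO items. The construction has three parts.

*Weights.* There are numbers $\nu^\circ_1,\dots,\nu^\circ_{r-1}$ with $\sum_t|\nu^\circ_t|=\kappa_{D-1}\le\kappa$ such that
$$f(0)+\sum_{t=1}^{r-1}\nu^\circ_tf(t)=0\quad\text{for every polynomial $f$ of degree less than }D-1. \tag{8}$$
For $D=1$, take them all to be zero. For $D\ge2$, such an $f$ is determined by $(f(1),\dots,f(r-1))$. On this subspace of $\mathbb R^{r-1}$, with the maximum norm, the functional $f\mapsto-f(0)$ has norm $\kappa_{D-1}$. A norm-preserving extension gives the $\nu^\circ_t$. For $\theta\in(0,1/2]$, put
$$\nu_0=1,\qquad\nu_t=(1-\theta)\nu^\circ_t\ \ (t\ge1),\qquad \bar\nu=\sum_{t\ge1}|\nu_t|\le(1-\theta)\kappa .$$

*Profiles.* Let $M=\lfloor K/(2r)\rfloor$ and $n=M(r-1)$, so that $n\ge K/8$ and $2n+2M\le K$. Choose two sets $\mathcal B_+$ and $\mathcal B_-$ of $n$ attributes each, and $M$ pairs of attributes $(k_h,k_h')$, all disjoint. The profile $\boldsymbol\alpha^{(0)}$ masters exactly $\mathcal B_+$ and $k_1',\dots,k_M'$. For $h=1,\dots,M$, the profile $\boldsymbol\alpha^{(h)}$ is obtained from it by mastering $k_h$ in place of $k_h'$.

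*Items.* For $h=0,\dots,M$, define a distribution $\Pi_h$ on items. All slipping and guessing parameters equal $(1-\delta)/2$. Put $p=1/(K+2M\bar\nu)$.

- Each of the $K$ single-attribute items has probability $p$.
- For each paired attribute $k$, let $\sigma=2\alpha^{(h)}_k-1$. For each $t\ge1$, with probability $p|\nu_t|$, the item requires $k$ and a uniformly chosen $t$-subset of $\mathcal B_{\sigma\operatorname{sgn}\nu_t}$. It is a DINA item if $\sigma=1$ and a DINO item if $\sigma=-1$.

For an examinee with profile $\boldsymbol\alpha^{(h)}$, a multi-attribute item has ideal response one exactly when its subset comes from $\mathcal B_+$. Let $P_h$ be the joint law of the recorded row and this examinee's response for one item drawn from $\Pi_h$.

**Lemma 4.** *If $\lambda\ge1$, then for $h=1,\dots,M$,*
$$\chi^2(P_h\,\|\,P_0)\le\frac CK\Bigl(\frac{\theta^2}{\lambda}+\frac1{\lambda^D}\Bigr).$$

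*Proof.* Take as reference law a recorded row of independent Bernoulli$(a)$ entries, and write $E_*$ and $P_*$ for its expectation and probability. Let $L_l=(1-b)/a$ if entry $l$ is one, and $L_l=b/(1-a)$ otherwise. Under the reference law, the $L_l$ are independent and nonnegative, with mean one and variance $v=\tau^2/\{a(1-a)\}=K/\lambda$. The recorded row of an item that requires the set $\mathcal S$ has density $\prod_{l\in\mathcal S}L_l$.

For a response $u\in\{-1,1\}$, put $f_\pm(u)=(1\pm\delta u)/2$. Define
$$F_\pm=\sum_{t=0}^{r-1}\nu_t\binom nt^{-1}e_t\bigl((L_l)_{l\in\mathcal B_\pm}\bigr).$$
Consider changing $\sigma$ from $-1$ to $1$ for a paired attribute $k$. Its items with $\nu_t>0$, including its single-attribute item, move from $\mathcal B_-$ and $f_-$ to $\mathcal B_+$ and $f_+$. Those with $\nu_t<0$ move in the opposite direction. The density changes by $pL_k(f_+F_+-f_-F_-)$. Hence, $P_h-P_0$ has density
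$$p\,(L_{k_h}-L_{k_h'})(f_+F_+-f_-F_-).$$

The single-attribute items alone give $P_0$ a density of at least $p(1-\delta)\Lambda/2$, where $\Lambda=\sum_{l=1}^KL_l$. Where $\Lambda=0$, all densities vanish. Since $f_+(u)+f_-(u)=1$, convexity gives $\sum_u(f_+F_+-f_-F_-)^2\le F_+^2+F_-^2$. By the symmetry between $\mathcal B_+$ and $\mathcal B_-$,
$$\chi^2(P_h\,\|\,P_0)\le\frac{4p}{1-\delta}\,E_*\left(\frac{(L_{k_h}-L_{k_h'})^2F_+^2}{\Lambda}\right). \tag{9}$$

Expanding around $L_l=1$ gives
$$F_+=\sum_{m=0}^{r-1}\beta_m\binom nm^{-1}e_m\bigl((L_l-1)_{l\in\mathcal B_+}\bigr),\qquad\beta_m=\sum_t\nu_t\binom tm .$$
All $|\beta_m|$ are at most $C$. If $D\ge2$, Eq. 8 gives $\beta_0=\theta$ and $\beta_m=0$ for $1\le m<D-1$. The terms are orthogonal, and $v^m/\binom nm\le(rv/n)^m\le(8r/\lambda)^m$. Thus, for every $D$,
$$E_*(F_+^2)=\sum_m\beta_m^2\,v^m\binom nm^{-1}\le\theta^2+C\lambda^{-(D-1)}.$$

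Let $\mathcal G$ be the event $\sum_{l\in\mathcal B_+}L_l\ge n/2$. By independence, its contribution to the expectation in Eq. 9 is at most
$$\frac2n\cdot2v\cdot E_*(F_+^2)\le C\bigl(\theta^2/\lambda+\lambda^{-D}\bigr).$$
Off $\mathcal G$, Maclaurin's inequality bounds each normalized $e_t$ in the definition of $F_+$ by one, so $|F_+|\le1+\kappa$. Also, $(L_{k_h}-L_{k_h'})^2/\Lambda\le L_{k_h}+L_{k_h'}$. The remaining contribution is therefore at most $2(1+\kappa)^2P_*(\mathcal G^c)$.

Each $L_l$ is at least $1-\tau/(1-a)$, so $\mathcal G^c$ is empty if $\tau/(1-a)\le1/2$. Otherwise, $v>1/4$, and hence $E_*(L_l^2)\le5v$. For $x>0$, nonnegativity then gives $E_*e^{-xL_l}\le\exp(-x+5vx^2/2)$. Markov's inequality with $x=1/(10v)$ yields
$$P_*(\mathcal G^c)\le e^{-n/(40v)}\le e^{-\lambda/320}\le C\lambda^{-D}.$$
Because $p\le1/K$, the lemma follows. □

Lemma 4 bounds the information that one item carries about the difference between two profiles.

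**Theorem 2.** *Fix $r\ge2$, $\kappa>0$, $\delta\in(0,1)$, and $B\ge2(1+\kappa)$, and let $D$ be given by Eq. 6. There are constants $c,C>0$, depending only on these four numbers, such that*
$$c\,K(1+\lambda)^D\log\frac K\gamma\ \le\ J^*\ \le\ C\,K(1+\lambda)^D\log\frac K\gamma$$
*for all $N\ge1$, $K\ge2r$, $a,b\in[0,1/2)$, and $\gamma\in(0,1/4]$. The classifier in Eq. 7 attains the upper bound. The lower bound holds even if every item is known to be a DINA or a DINO item with slipping and guessing parameters $(1-\delta)/2$.*

*Proof.* If $J\ge CK(1+\lambda)^D\ell$, then Lemmas 2 and 3 show that each attribute is misclassified with probability at most $2e^{-\ell_1}\le\gamma/K$. This proves the upper bound.

For the lower bound, let examinee 1 have one of the profiles $\boldsymbol\alpha^{(h)}$. Let all other examinees master no attribute and respond independently. Their success probability is $(1-\delta)/2$ on every item, so their responses are independent of the test and carry no information. Let $\mathcal E_h$ be the event $\hat{\boldsymbol\alpha}_1=\boldsymbol\alpha^{(h)}$.

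*Step 1: A necessary condition.* Suppose laws $\mathbb P_0,\dots,\mathbb P_M$ of the data satisfy $\mathbb P_h(\mathcal E_h)\ge1-4\gamma/3$ for all $h$. The events are disjoint, so $\mathbb P_0(\mathcal E_h)\le4\gamma/(3M)$ for some $h\ge1$. By the Cauchy–Schwarz inequality,
$$\frac49\le\mathbb P_h(\mathcal E_h)^2\le\frac{4\gamma}{3M}\bigl\{1+\chi^2(\mathbb P_h\,\|\,\mathbb P_0)\bigr\}.$$
Since $M/(3\gamma)\ge4/3$ and $K\le4rM$, there is a constant $c_2>0$ with
$$\log\bigl\{1+\chi^2(\mathbb P_h\,\|\,\mathbb P_0)\bigr\}\ge\log\frac M{3\gamma}\ge c_2\ell. \tag{10}$$

*Step 2: The random tests satisfy the assumptions.* Let $J\ge C_2K\ell$ and $\theta=\frac12(C_2K\ell/J)^{1/2}$. Draw $J$ items independently from $\Pi_h$. Each count $|\mathcal I_k|$ is binomial with mean $\mu=pJ$, where
$$\frac J{(1+\kappa)K}\le\mu\le\frac JK .$$
Each count $|\mathcal M_k|$ is binomial with mean at most $\bar\nu\mu\le(1-\theta)\kappa\mu$. For paired attributes, this is immediate. For $k\in\mathcal B_\pm$, note that each pair has one mastered and one nonmastered attribute. It therefore sends total probability $p\bar\nu$ into each of $\mathcal B_+$ and $\mathcal B_-$. A given member is included with total probability at most $Mp\bar\nu(r-1)/n=p\bar\nu$.

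By Chernoff's bounds, the inequalities
$$(1-\theta/2)\mu\le|\mathcal I_k|\le2\mu,\qquad|\mathcal M_k|\le(1-\theta/2)\kappa\mu$$
hold for all $k$, except with probability $3K\exp(-c\theta^2J/K)$. This is at most $\gamma/3$ if the constant $C_2$ is large enough. Because $B\ge2(1+\kappa)$ and all $|u_{ij}|$ equal $\delta$, the inequalities imply A2, A4, and A5.

*Step 3: Large $\lambda$.* If such a $J$ is sufficient, Step 2 shows that Step 1 applies to the product laws $P_h^{\otimes J}$. By Lemma 4 and Eq. 10,
$$c_2\ell\le J\chi^2(P_h\,\|\,P_0)\le C\Bigl(\frac{C_2\ell}{\lambda}+\frac{J}{K\lambda^D}\Bigr).$$
Hence, there are constants $c_3>0$ and $\lambda_0\ge1$ such that, for $\lambda\ge\lambda_0$, no length in the range
$$C_2K\ell\le J\le c_3K\lambda^D\ell$$
is sufficient. After enlarging $\lambda_0$, this range contains a multiple of $K$ that is at least $c_3K\lambda^D\ell/2$.

*Step 4: Bounded $\lambda$.* Let $\lambda<\lambda_0$. Use one fixed test with $R$ single-attribute items per attribute. The laws of the data under $\boldsymbol\alpha^{(h)}$ and $\boldsymbol\alpha^{(0)}$ differ in $2R$ independent responses, each with chi-square divergence $4\delta^2/(1-\delta^2)$. By Eq. 10, the length $KR$ is not sufficient if $R<c\ell$. Together with $J^*\ge K$, this gives $J^*\ge cK\ell$, which is the claimed order. □

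Theorem 2 states that misspecification multiplies the necessary test length by $(1+\lambda)^D$, up to constants. Its proof uses classmates who have mastered nothing. In a small class, however, no choice of classmates avoids this cost.

**Corollary.** *In the setting of Theorem 2, let $K\ge2^Nr$. Let the profiles of examinees $2,\dots,N$ be arbitrary and known to the classifier. The test length $J^*$ for classifying examinee 1 alone is still at least*
$$c\,K\,(1+2^{1-N}\lambda)^D\log\bigl(2^{1-N}K/\gamma\bigr).$$

*Proof.* By the pigeonhole principle, there is a set of $K'\ge2^{1-N}K\ge2r$ attributes of which each classmate masters either all or none. Apply the constructions of Theorem 2 within this set, so that $\lambda$ becomes $\lambda'=\lambda K'/K$. Each classmate has a constant success probability on the resulting items and again supplies no information.

Steps 3 and 4 give an insufficient length $K'R$ with $R\ge c(1+\lambda')^D\log(K'/\gamma)$, unless the right side is less than one, in which case $J^*\ge K$ is enough. Append $R$ single-attribute items for each remaining attribute, and let examinee 1 master none of these attributes. The enlarged test has length $KR$. It satisfies the assumptions whenever the smaller one does, and the added data have the same law under every hypothesis. □

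*Comment:* Every power of $1+\lambda$ beyond the first is due to uncertainty about the response model. Suppose all items are known to be DINA items with a known common guessing parameter $g$. The average mean of $\xi_{jk}(Y_{ij}-g)$ is then zero for a nonmaster and at least $\delta/(BK)$ for a master. The average second moment is at most $C(1+\lambda)/K$. By Lemma 2, $CK(1+\lambda)\ell$ items suffice for every fixed $r$ and $\kappa$. The larger exponents appear once items may be either conjunctive or disjunctive, which is the situation the GNPC method was designed for.

### 3.3. Unknown Error Rates

For $D=r$, one can take $\pi(t)=\sum_{m<r}(-1)^m\binom tm$, which vanishes at $1,\dots,r-1$. Then $\rho=0$, and Lemma 3 does not need A5. With this choice, both rates can be estimated from $\tilde{\mathbf Q}$ accurately enough for use in Eq. 7. The addition rate is identified because no true row has more than $r$ ones. The omission rate is then identified because no true row is zero.

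**Theorem 3.** *Fix $r\ge2$, $\delta\in(0,1)$, $B\ge2^r$, and $\varepsilon_0<1/2$. Let $K\ge2r$ and $\gamma\in(0,1/4]$. There is a classifier that uses neither $a$ nor $b$ and satisfies $\max_iP(\hat{\boldsymbol\alpha}_i\ne\boldsymbol\alpha_i)\le\gamma$ under A1–A4, for all $N\ge1$ and $a,b\le\varepsilon_0$, whenever*
$$J\ge C\,K(1+Ka)^r\log(K/\gamma).$$
*Here, $C$ depends only on $r,\delta,B,\varepsilon_0$. This order cannot be improved, even by a classifier that knows both rates.*

*Proof.* Constants may now depend on $\varepsilon_0$. Put $\tau_0=1-2\varepsilon_0$. Then $\tau\ge\tau_0$ and $Ka/2\le\lambda\le Ka/\tau_0^2$. Optimality follows from Theorem 2 with $\kappa=2^{r-1}-1$, for which $D=r$.

For the upper bound, let $\xi_{jl}(x,y)=(\tilde q_{jl}-x)/y$. Its mean is $(\tau q_{jl}+a-x)/y$.

*Step 1: The accuracy needed.* Suppose $0<\zeta\le1$ and
$$a-\zeta/K\le x\le a,\qquad\tau\le y\le\tau+\zeta. \tag{11}$$
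Then $|E\xi_{jl}(x,y)-q_{jl}|\le(\zeta/\tau_0)(q_{jl}+1/K)$. By Lemma 1,
$$\bigl|E\psi_k(\boldsymbol\xi_j(x,y))-\psi_k(\mathbf q_j)\bigr|\le C\zeta(q_{jk}+1/K).$$
By A4, the constant $\zeta$ can be fixed so that the average of the right side over $j$ is at most $s$. The variances of the $\xi_{jl}(x,y)$ are no larger than those of the $\xi_{jl}$. Thus, under Eq. 11, Lemma 3 holds for $\boldsymbol\xi_j(x,y)$, with $2s$ in place of $3s$.

*Step 2: A statistic for $\tau$.* Put $s_1=(\zeta/2)^r/5$ and
$$Z_j(x,y)=\sum_{m=0}^r(-1)^me_m\bigl(\boldsymbol\xi_j(x,y)\bigr).$$
Then $EZ_j(a,y)=(1-\tau/y)^{|\mathbf q_j|}$. This is at least $5s_1$ for $\tau+\zeta\le y\le2$. It is at most $\zeta_1/\tau_0$ for $\tau\le y\le\tau+\zeta_1$. For $y\in[\tau,2]$, moving $x$ from $a$ to any point of $[a-\zeta_1/K,a]$ changes the mean by at most $C\zeta_1$. Fix $\zeta_1\in(0,\zeta)$ so small that, for all such $x$,
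$$EZ_j(x,y)\ge4s_1\ \text{ on }[\tau+\zeta,2],\qquad EZ_j(x,y)\le s_1\ \text{ on }[\tau,\tau+\zeta_1]. \tag{12}$$

*Step 3: A statistic for $a$.* Put $G_j(x)=e_{r+1}(\boldsymbol\xi_j(x,1))$. Its mean is $e_{r+1}\bigl((\tau q_{jl}+a-x)_l\bigr)$. For $x\le a-\zeta_1/K$,
$$EG_j(x)\ge\binom K{r+1}\Bigl(\frac{\zeta_1}K\Bigr)^{r+1}\ge\Bigl(\frac{\zeta_1}{r+1}\Bigr)^{r+1}=:4s_2. \tag{13}$$
At $x=a$, the mean is zero by A4. By Lemma 1, there is a constant $\zeta_2\in(0,1]$ such that
$$EG_j(x)\le s_2\quad\text{for }a-\zeta_2/K\le x\le a. \tag{14}$$

*Step 4: The classifier.* Let $\bar q$ be the average entry of $\tilde{\mathbf Q}$.

- Let $\hat a$ be the smallest multiple $x$ of $\zeta_2/K$ in $[\bar q-(r+2)/K,\ \bar q+1/K]$ with $\mathrm{TM}_{s_2}(G_j(x))\le2s_2$.
- Let $\hat\tau$ be the largest multiple $y$ of $\zeta_1$ in $(0,2]$ with $\mathrm{TM}_{s_1}(Z_j(\hat a,y))\le2s_1$.
- Apply Eq. 7 with $\boldsymbol\xi_j(\hat a,\hat\tau)$. If either search fails, classify arbitrarily.

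*Step 5: The error probability.* The mean of $K\bar q$ lies in $[Ka,Ka+r]$. By Bernstein's inequality, $a-1/K\le\bar q\le a+(r+1)/K$, except with probability $2\exp\{-cJ/(1+Ka)\}\le\gamma/2$. On this event, the search interval for $\hat a$ contains $[a-1/K,a]$ and has no point below $a-(r+3)/K$.

Consider the grid points with $x\in[a-(r+3)/K,a]$ and $y\in[\tau,2]$. They form a nonrandom set of bounded size. At these points, Lemma 1 bounds the second moments of $G_j$ and $Z_j$ by
$$C(1+Ka)^{r+1}\le CK(1+Ka)^r .$$
Thus, Lemma 2 applies to both statistics at the stated test length. By Step 1, it also applies to the $K$ scores of examinee $i$ at every grid point satisfying Eq. 11. These are at most $CK$ applications. If $C_1$ is large enough, they all succeed except with probability $\gamma/2$.

Eqs. 13 and 14 then give $a-\zeta_1/K<\hat a\le a$. Eq. 12 gives $\tau\le\hat\tau<\tau+\zeta$. Hence, $(\hat a,\hat\tau)$ is a grid point satisfying Eq. 11, and all $K$ scores have the correct sign. □

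## 4. Discussion and Conclusion

Under A1–A3 with $a+b<1$, a correct Q-matrix is not needed for consistent classification, and neither is a sample large enough to repair it. The errors can be canceled in the aggregate without locating any of them. For balanced tests with boundedly many attributes per item and known rates below one half, their worst-case cost is a factor of order $(1+\lambda)^D$ in test length. Three points deserve a closing remark.

First, the results bear on test construction. With a correct Q-matrix, the ratio $\kappa$ affects only the constant in the necessary test length. With a misspecified one, it determines an exponent. The two kinds of error also play different roles. For fixed $r$ and rates bounded away from one half, omissions cost only a constant factor once they are corrected, although Proposition 1 shows that they can destroy consistency if they are ignored. Additions are costly when their expected number per row is large.

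Second, the theory concerns orders of magnitude. The constants have not been optimized, and no simulations were conducted. No claim is made that Eq. 2 or Eq. 7 outperforms the GNPC method on short tests. Proposition 1 does not contradict the simulations of Chiu and Köhn (2019); it shows that their favorable outcome does not extend to all designs.

Third, the error model is an idealization. Experts may err systematically, and Proposition 2 shows that item-dependent omissions can make classification of a single examinee impossible. The estimates of the omission rate also use rows recorded as zero. If such rows are suppressed, the rate must be obtained elsewhere. Two questions remain open. One is the cost of unknown rates when $D<r$. The other is how fast the cost disappears in a diverse class as $N$ passes $\log_2\lambda$, where the corollary ceases to apply any penalty.
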